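# One Snapshot Identifies Every Sigmoidal Neural ODE, at Any Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell perturbation screens record distributions of cells, so a dynamical model fitted to them is interpretable only if distributions determine its vector field. Lin et al. (2025) give such a result for the drift $A\sigma(Bx)-Dx$ of PerturbODE. In dimension $d$ they need at least $d$ interventions, at most $d$ hidden units, and stationary densities whose scores satisfy a spanning condition. We prove that the initial distribution and one unpaired snapshot, taken at any given time, determine every sigmoidal neural ODE with diagonal decay. Width and depth are arbitrary and unknown, and no weights are excluded. The initial law must satisfy a tail condition, which holds for every finite Gaussian mixture. In the presence of known noise, one stationary law also suffices, and for one hidden layer the activations may be unknown. For a general decay matrix or unknown noise, we characterize exactly which sets of shift interventions identify all networks.

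## 1 Introduction

Gene regulatory networks (GRNs) are increasingly estimated by fitting differential equations to perturbation experiments. Sequencing destroys each cell, so the data consist of one population before the perturbation and a different population after it. Many vector fields carry the first population to the second. A network read off a fitted field is meaningful only if the model class removes this ambiguity.

PerturbODE (Lin et al., 2025) uses one sigmoidal hidden layer and linear decay. Its identifiability theorem concerns $v(x)=A\sigma(Bx)-Dx$ and positive densities solving $\nabla\cdot(p_c(v+c))=0$ for known shifts $c$. It recovers $(A,B,D)$ up to signed permutations of the hidden units. Its main hypotheses are that the vectors $\nabla\log p_c-\nabla\log p_0$ span $\mathbb R^d$ on an open set, that $A$ and $B^\top$ have full column rank, and that the rows of $B$ have unit norm.

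These hypotheses are restrictive. Spanning takes at least as many interventions as genes. The rank condition forbids two units that respond to one regulator at different thresholds, as in the flagellar circuit that Lin et al. use to motivate the model.

The theorem also concerns different data from those used in training. With bounded activations and stable decay, every stationary probability law of the noiseless system has compact support (Lemma A.4), so none has a positive density on $\mathbb R^d$. PerturbODE is instead trained by transporting control cells to a snapshot at a finite time.

We treat both finite-time and stationary data. We show that 1) one snapshot determines every sigmoidal network with diagonal decay, 2) it determines the GRN matrix even when the weights are redundant, 3) the Wasserstein training loss controls the error in that matrix, 4) one stationary law suffices when noise is present, and 5) a general decay matrix or unknown noise leads to explicit necessary and sufficient conditions on the interventions. None of these statements has an exceptional set of weights. This matters for GRNs, whose sparse and repeated weights are not generic.

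## 2 Related Work

**Identifiability from stationary laws.** The closest extension of the theorem of Lin et al. is due to Zweig et al. (2025). For a linear drift of rank $m$ with known decay, they show that $m$ random shifts suffice. For contractive two-layer drifts with $m$ units and random orthonormal weights, they use two moments under order $m^2$ shifts, as the noise tends to zero. Dettling et al. (2023) and Salehkaleybar (2026) study linear drifts with graphical structure. Schwank and Drton (2026a,b) identify nonparametric drifts from one density when the graph is known. They require either an acyclic graph, or no 2-cycles together with a convexity condition on the density. They also observe that distant level sets of some Gaussian mixtures supply this convexity.

**Identifiability from temporal snapshots.** Guan et al. (2024, 2025) treat linear and gradient drifts. For general drifts, Nguyen and Malysheva (2026) give a rank condition on the observed densities. Yu and Li (2026) identify a uniformly elliptic diffusion from its marginals on a whole time interval, for a comeager set of initial densities. Botvinick-Greenhouse and Yang (2026) identify a diffeomorphism of a compact $d$-manifold from its action on more than $2d+1$ generic densities.

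**Identifiability of network weights.** Sussmann (1992) and Fefferman (1994) recover the weights of sigmoidal networks from the function they compute. Our task is to recover that function from distributions. Expanding sigmoids in exponentials at infinity, as we do in Lemma A.1, is an idea from this literature.

**Key limitations.** The nonlinear results above need many distributions, a gradient structure, or a known graph without mutual regulation. To our knowledge, none identifies a non-gradient neural ODE from one snapshot, or deep networks with unrestricted feedback from one stationary law.

## 3 Methods

We consider
$$dX_t=\big(g(X_t)-DX_t+c\big)\,dt+Q^{1/2}dW_t \tag{1}$$
in $\mathbb R^d$, where $c$ is a shift intervention and $Q\succeq0$. The case $Q=0$ is a neural ODE. A *model* is a triple $(g,D,Q)$. We call $D$ *stable* if its eigenvalues have positive real parts.

### 3.1 Two classes of networks

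Let $\sigma(z)=1/(1+e^{-z})$ act elementwise. The class $\mathcal S$ of *sigmoidal networks* consists of the maps
$$g(x)=F\big(\sigma(Bx+\beta)\big),$$
where $m$ is arbitrary, $B\in\mathbb R^{m\times d}$, $\beta\in\mathbb R^m$, and $F$ is any $\mathbb R^d$-valued map that is real analytic near $[0,1]^m$. This class contains every feedforward network whose first layer is logistic or tanh and whose later activations are real analytic on $\mathbb R$. PerturbODE is the case $g=A\sigma(Bx+\beta)$ with $D$ diagonal. We absorb its gains into $B$, so its GRN matrix is $AB$.

The class $\mathcal R$ of *ridge networks* consists of the finite sums
$$g(x)=\sum_k f_k(b_k\cdot x),$$
where each $f_k:\mathbb R\to\mathbb R^d$ is Lipschitz and has finite limits at $\pm\infty$. It contains the one-hidden-layer networks with arbitrary saturating Lipschitz activations, which may differ between units.

Both classes are vector spaces of bounded Lipschitz maps and contain the constants. The nonzero rows of $B$, or the nonzero $b_k$, are the *input directions* of $g$.

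### 3.2 Conditions on the initial law

A law has *curved tails* if it has a density $p$ with
$$-\log p(x)=(1+o(1))\,V(x)\qquad(|x|\to\infty),$$
where $V$ is locally Lipschitz, positive away from $0$, positively homogeneous of some degree $q>1$, and not constant on any line segment.

Every finite mixture of nondegenerate Gaussians qualifies, with $V(x)=\min_j\frac12x^\top\Sigma_j^{-1}x$. So do Gaussian smoothings of compactly supported laws, and the densities proportional to $e^{-|x|^q}$ with $q>1$.

A law is *near-Gaussian with matrix $\Sigma$* if it is the law of $G+R$, where $G\sim N(0,\Sigma)$ and $R$ is bounded. Independence is not required. The law determines $\Sigma$, because $r^{-2}\log\mathbb E e^{r\xi\cdot(G+R)}\to\frac12\xi^\top\Sigma\xi$ as $r\to\infty$.

### 3.3 Comparing two networks at infinity

Far out in a suitable cone, the difference of two distinct sigmoidal networks points in an almost constant direction, and it decays at most exponentially. A constant direction cannot remain tangent to curved level sets. Hence the difference moves mass across the level sets of the density. Since the density decays faster than exponentially, a suitable test function detects this motion. Appendix A makes this argument precise.

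## 4 Results: Finite-Time Snapshots

**One snapshot determines the vector field.**

**Theorem 4.1 (Identifiability from one snapshot).** Let $T>0$, let $g,\hat g\in\mathcal S$, let $D,\hat D$ be diagonal, and let $c,\hat c\in\mathbb R^d$. Let $X$ and $\hat X$ solve (1) with $(g,D,c)$ and $(\hat g,\hat D,\hat c)$, using the same $Q$ and the same initial law $\mu$. Assume one of the following:

(a) $Q=0$ and $\mu$ has curved tails;

(b) $Q$ is diagonal and $\mu$ is near-Gaussian with a diagonal matrix $\Sigma_0\succ0$.

If $X_T$ and $\hat X_T$ have the same law, then $D=\hat D$ and $g+c=\hat g+\hat c$.

The two networks may have different architectures. The shift may be unknown or zero.

**The snapshot determines the GRN.** Write $a_k$ for the columns of $A$ and $b_k$ for the rows of $B$. Call $A\sigma(Bx+\beta)$ *irreducible* if no $a_k$ or $b_k$ vanishes and $(b_k,\beta_k)\neq\pm(b_l,\beta_l)$ for $k\neq l$.

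**Corollary 4.2.** In Theorem 4.1, let $g=A\sigma(Bx+\beta)$ and $\hat g=\hat A\sigma(\hat Bx+\hat\beta)$ have any widths. Then $AB=\hat A\hat B$. If both are irreducible, their widths agree and
$$\hat B=\Lambda P^\top B,\qquad\hat\beta=\Lambda P^\top\beta,\qquad\hat A=AP\Lambda,\qquad\hat D=D$$
for a permutation matrix $P$ and a diagonal sign matrix $\Lambda$.

This is the conclusion of Lin et al., with biases included and without their spanning, rank or normalization assumptions.

**The training loss controls the GRN error.** Fix the width and let $\theta=(A,B,\beta,c,D)$, with $D$ diagonal, range over a compact box $\Theta$. Let $\nu_\theta$ be the law of $X_T$ when $Q=0$, and let $\mathcal W_2$ be the Wasserstein-2 distance.

**Corollary 4.3.** If $\mu$ is a finite mixture of nondegenerate Gaussians, there are $L,\kappa>0$ such that
$$\|AB-\hat A\hat B\|_F+\|D-\hat D\|_F\le L\,\mathcal W_2(\nu_\theta,\nu_{\hat\theta})^{\kappa}\qquad\text{for all }\theta,\hat\theta\in\Theta .$$

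## 5 Results: Stationary Distributions

For stable $D$ put $\Sigma=\int_0^\infty e^{-Ds}Qe^{-D^\top s}ds$, so that $D\Sigma+\Sigma D^\top=Q$. The linear model $(0,D,Q)$ has stationary law $N(D^{-1}c,\Sigma)$.

**The network adds no ambiguity to that of the linear model.**

**Theorem 5.1 (Identifiability from stationary laws).** Let $(g,D,Q)$ and $(\hat g,\hat D,\hat Q)$ be models with $D,\hat D$ stable and with $g,\hat g$ both in $\mathcal S$ or both in $\mathcal R$. Let $c_0=0,c_1,\dots,c_n$ be shifts, where $n\ge0$. Suppose that for each $i$ some probability law $\mu_i$ is stationary for both models under $c_i$. Suppose that $\mu_0$ has full support, which is automatic if $Q\succ0$.

1. We have $\Sigma=\hat\Sigma\succ0$ and $D^{-1}c_i=\hat D^{-1}c_i$ for all $i$.
2. If $D=\hat D$, the two models coincide.
3. The two models coincide whenever the shifts satisfy the relevant condition in Table 1.
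4. Each condition in Table 1 is necessary. For any shifts that violate it, two distinct models of that type, each with one hidden tanh layer, satisfy all the hypotheses.

| | Known noise ($Q=\hat Q$) | Unknown noise |
|---|---|---|
| $D,\hat D$ diagonal | no condition ($n=0$) | each coordinate is nonzero in some $c_i$ ($n=1$) |
| $D,\hat D$ general | $\dim\operatorname{span}\{c_i\}\ge d-1$ ($n=d-1$) | $\operatorname{span}\{c_i\}=\mathbb R^d$ ($n=d$) |

*Table 1: The shifts that identify every model. The smallest possible $n$ is in parentheses.*

With diagonal decay and any known $Q\succ0$, the control distribution alone therefore determines the drift.

**The hidden units are recovered even when the activations are unknown.**

**Corollary 5.2.** Under part 3, the conclusions of Corollary 4.2 hold for logistic networks with one hidden layer. More generally, let $g=\sum_k a_k\sigma_k(b_k\cdot x)$, where $a_k\ne0$, the $\sigma_k$ are nonconstant, Lipschitz and saturating, and the $b_k$ are pairwise nonparallel unit vectors. Let $\hat g$ have the same form. Then the widths agree and, after a permutation, $\hat b_k=\pm b_k$ and $\hat a_k\hat\sigma_k(\hat b_k\cdot x)-a_k\sigma_k(b_k\cdot x)$ is constant.

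**Linear intervention counts transfer to networks.** Parts 1 and 2 reduce the nonlinear problem to the linear one. For example, the count that Zweig et al. obtain for linear drifts of low rank extends as follows.

**Corollary 5.3.** In Theorem 5.1, fix a model with $Q\succ0$ and $\operatorname{rank}(I-D)=m$. For almost every $(c_1,\dots,c_m)$, it is the only model compatible with $\mu_0,\dots,\mu_m$ that has $\hat Q=Q$ and $\operatorname{rank}(I-\hat D)\le m$.

This covers their two-layer drifts whenever each activation is a linear function plus a saturating one. It uses $m$ shifts instead of order $m^2$ and holds at every positive noise level. It does use full distributions, where they use two moments.

## 6 Discussion

### 6.1 Necessity of the assumptions

Take $d=2$, and let $J$ be the rotation by $\pi/2$.

*Curvature of the tails.* Let $H=\log\cosh x_1+\log\cosh x_2$ and $D=0$. The flow of $g=(\tanh x_2,-\tanh x_1)$ preserves area and $H$. It therefore preserves $p\propto e^{-H^2}$, as does the flow of $\hat g=0$. Here $V=(|x_1|+|x_2|)^2$ meets every requirement of Section 3.2 except the one on segments.

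*Saturation.* Since $\operatorname{softplus}(z)-\operatorname{softplus}(-z)=z$, softplus networks represent $Jx$. The drifts $-x$ and $-x+Jx$ have the same marginals when the initial law and the noise are isotropic.

*Analyticity for deep networks.* If $F$ were only required to be smooth, the class would contain $\chi(|x|^2)Jx$ for every $\chi\in C_c^\infty(\mathbb R)$. This field is invisible for the same reason.

### 6.2 Limitations

The theorem of Lin et al. also allows unbounded activations and noiseless densities on a subdomain, given its spanning condition. We do not cover those cases in general. Theorem 4.1 does not cover compactly supported initial laws, and part (b) requires diagonal covariances. For deep networks we identify the vector field, and recovering weights from it is the separate problem studied by Fefferman (1994). The constants in Corollary 4.3 are not explicit.

## 7 Conclusion

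For saturating networks with diagonal decay, identifiability does not require a number of interventions that grows with the number of genes or modules. Under the tail conditions above, one snapshot determines every sigmoidal network, and with known noise so does one stationary law. In the stationary problem, interventions are needed only to determine the linear part and the noise.

## References

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. 2nd ed., Birkhäuser, 2008.

Bierstone, E. and Milman, P. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

Botvinick-Greenhouse, J. and Yang, Y. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44, 2023.

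Fefferman, C. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.

Guan, V., et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.

Guan, V., et al. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770, 2025.

Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating Gaussian diffusions. *Ann. Appl. Probab.* 3, 1993.

Lin, Z., Chang, S., Zweig, A., Kang, M., Theis, F. J., Azizi, E., and Knowles, D. A. Interpretable neural ODEs for gene regulatory network discovery under perturbations. arXiv:2501.02409, 2025 (ICML 2026 version).

Nguyen, N. D. and Malysheva, V. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

Pinkus, A. *Ridge Functions*. Cambridge University Press, 2015.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

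Salehkaleybar, S. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

Schwank, R. and Drton, M. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026a.

Schwank, R. and Drton, M. Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288, 2026b.

Sussmann, H. J. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

Yu, P. and Li, Q. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

Zweig, A., Lin, Z., Azizi, E., and Knowles, D. A. Towards identifiability of interventional stochastic differential equations. arXiv:2505.15987, 2025.

## A Appendix

> **Notation.** For a finite set $\mathcal H$ of nonzero vectors, a *chamber* is a connected component of $\{x:h\cdot x\ne0\text{ for all }h\in\mathcal H\}$. It is an open convex cone. We write $\mathbb B(x,\rho)$ for a closed ball of positive radius. Unless stated otherwise, asymptotic notation refers to $r\to\infty$ with the models fixed.

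### A.1 Preliminary Lemmas

We use the following consequence of saturation throughout. If $C$ is a chamber of the input directions of $g\in\mathcal S\cup\mathcal R$, then $g(rx)$ tends to a constant, uniformly for $x$ in compact subsets of $C$. If $g\in\mathcal S$, the Jacobian of $g$ at $rx$ tends to $0$ in the same sense.

**Lemma A.1 (Leading term).** Let $w\in\mathcal S$ be not identically zero. There is a finite set $\mathcal H$ such that, for each of its chambers $C$, there are $\lambda\in\mathbb R^d$ and $a\ne0$ with
$$w(rx)=e^{-r\lambda\cdot x}\,(a+o(1)),$$
uniformly for $x$ in compact subsets of $C$.

*Proof.* Write $w=F(\sigma(Bx+\beta))$ and absorb the zero rows of $B$ into $F$. If no row remains, $w$ is constant and the claim is trivial.

Fix a chamber $C_0$ of the rows, and choose $\ell_k=\pm b_k$ with $\ell_k\cdot x>0$ on $C_0$. Put $y_k=e^{-\ell_k\cdot x}$. Then $\sigma(b_k\cdot x+\beta_k)$ equals $1/(1+e^{-\beta_k}y_k)$ or $e^{\beta_k}y_k/(1+e^{\beta_k}y_k)$. Both are analytic at $y_k=0$. Hence, for some $\rho>0$,
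$$w(x)=\sum_{n\in\mathbb N^m}\alpha_ny^n\quad\text{when all }y_k\le\rho,\qquad\sum_n|\alpha_n|\rho^{|n|}<\infty .$$
Group the terms that share the exponent $\zeta(n)=\sum_kn_k\ell_k$, and discard the groups that sum to zero. This gives $w(x)=\sum_{\zeta\in\Gamma}a_\zeta e^{-\zeta\cdot x}$ with every $a_\zeta\neq0$. The set $\Gamma$ is nonempty, since otherwise the analytic map $w$ would vanish on an open set.

By Dickson's lemma, every subset of $\mathbb N^m$ has finitely many coordinatewise minimal elements. Apply this to $\{n:\zeta(n)\in\Gamma\}$. We obtain a finite $\Gamma_0\subset\Gamma$ such that each element of $\Gamma$ is an element of $\Gamma_0$ plus a nonnegative integer combination of the $\ell_k$. Let $\mathcal H$ consist of the rows of $B$ and, for every $C_0$, the differences of distinct elements of $\Gamma_0$.

On a chamber $C\subset C_0$ of $\mathcal H$, a single $\lambda\in\Gamma_0$ strictly minimizes $\zeta\cdot x$ over $\Gamma_0$. Let $K\subset C$ be compact. There is $\gamma>0$ such that, on $K$, $\ell_k\cdot x\ge\gamma$ for all $k$ and $(\zeta-\lambda)\cdot x\ge\gamma$ for $\zeta\in\Gamma_0\setminus\{\lambda\}$. The second bound then holds for all $\zeta\in\Gamma\setminus\{\lambda\}$. Choose $r_0>0$ with $e^{-r_0\gamma}\le\rho$. For $r\ge r_0$ and $x\in K$,
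$$|e^{r\lambda\cdot x}w(rx)-a_\lambda|\le e^{-(r-r_0)\gamma}\,e^{r_0\lambda\cdot x}\sum_n|\alpha_n|\rho^{|n|}\longrightarrow0 .\qquad\square$$

The next lemma is Cramér's exponential change of measure.

**Lemma A.2 (Tilting).** Let $Z$ be a centered continuous Gaussian process on $[0,T]$. Let $X$ be a continuous process with $\sup_t|X_t-Z_t|$ bounded by a constant. Fix $\xi\in\mathbb R^d$, put $z(t)=\mathbb E[Z_tZ_T^\top]\xi$, and define probability measures $d\mathbb P_r\propto e^{r\xi\cdot X_T}d\mathbb P$. For every $\delta>0$ there is $\kappa>0$ such that, for large $r$,
$$\mathbb P_r\Big(\sup_t|X_t/r-z(t)|>\delta\Big)\le e^{-\kappa r^2}.$$

*Proof.* Under $d\mathbb P'_r\propto e^{r\xi\cdot Z_T}d\mathbb P$, the process $Z-rz$ has the original law of $Z$. By Fernique's theorem, $\sup_t|Z_t|$ has a sub-Gaussian tail. So the bound holds for $\mathbb P'_r$. Since $d\mathbb P_r/d\mathbb P_r'\le e^{O(r)}$, it holds for $\mathbb P_r$ with a smaller $\kappa$. $\square$

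In particular, a near-Gaussian law tilted by $e^{r\xi\cdot x}$ gives mass at most $e^{-\kappa r^2}$ to $\{|x/r-\Sigma\xi|>\delta\}$. This is the case of processes that are constant in time.

The next lemma uses the classical differencing argument for ridge functions (see Pinkus, 2015).

**Lemma A.3 (Separating ridges).** Let $w=\sum_{j=1}^mf_j(b_j\cdot x)$, with bounded $f_j$ and nonzero, pairwise nonparallel $b_j$. Fix $k$ and vectors $u,z$ with $b_k\cdot z=0$. If $u\cdot w(y+rz)\to0$ for every $y$, then $u\cdot f_k$ is constant.

*Proof.* For $j\neq k$ choose $h_j$ with $b_j\cdot h_j=0$ and $b_k\cdot h_j=1$. Apply to $y\mapsto u\cdot w(y+rz)$ the finite differences with steps $th_j$, for $j\ne k$. This removes every ridge but the $k$th. What remains is the $(m-1)$th difference of $u\cdot f_k$ with step $t$, evaluated at $b_k\cdot y$. It does not depend on $r$ and tends to $0$, so it vanishes. Hence, for all $s$ and $t$, the sequence $n\mapsto u\cdot f_k(s+nt)$ is a bounded polynomial, and so is constant. $\square$

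**Lemma A.4 (Stationary laws).** If $g$ is bounded and Lipschitz and $D$ is stable, every stationary law of (1) is near-Gaussian with the matrix $\Sigma$ of Section 5. In particular, its support is compact if $Q=0$, and full support forces $\Sigma\succ0$.

*Proof.* Variation of constants gives
$$X_t=e^{-Dt}X_0+G_t+R_t, \tag{2}$$
where
$$G_t=\int_0^te^{-D(t-s)}Q^{1/2}dW_s,\qquad R_t=\int_0^te^{-D(t-s)}(g(X_s)+c)\,ds .$$
Start from the stationary law and let $t\to\infty$. The first term tends to $0$, $G_t$ converges in law to $N(0,\Sigma)$, and $R_t$ is uniformly bounded. A subsequential weak limit $(G,R)$ of $(G_t,R_t)$ gives the representation. The support then lies within bounded distance of the range of $\Sigma$. $\square$

### A.2 Proof of Theorem 4.1

Absorb $c$ into $g$ and $\hat c$ into $\hat g$. Run $X$ and $\hat X$ from the same initial point with the same noise. Formula (2) holds for any $D$, with $R_t$ bounded by a constant on $[0,T]$. In case (a), write $\phi_t$ and $\hat\phi_t$ for the flows.

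**Step 1: the decay matrices agree.** In case (a), the map $\psi=\hat\phi_T^{-1}\circ\phi_T$ preserves $\mu$. By (2), $\psi_j(x)-e^{(\hat D_{jj}-D_{jj})T}x_j$ is bounded on $\mathbb R^d$. If $\hat D_{jj}>D_{jj}$, then for large $r$ the map $\psi$ sends $\{x_j>r\}$ into $\{x_j>r+1\}$. This gives $\mu(r<x_j\le r+1)=0$, which is impossible because $p>0$ outside a compact set. By symmetry, $D=\hat D$.

In case (b), write $X_0=G+R$, with $(G,R)$ independent of the noise, and put $Z_t=e^{-Dt}G+G_t$. Then $X-Z$ is bounded on $[0,T]$. The covariance $\Sigma_t$ of $Z_t$ is diagonal, with entries
$$(\Sigma_t)_{jj}=e^{-2D_{jj}t}(\Sigma_0)_{jj}+Q_{jj}\int_0^te^{-2D_{jj}s}ds>0 .$$
The law of $X_T$ determines $\Sigma_T$, and $(\Sigma_T)_{jj}$ is strictly decreasing in $D_{jj}$. Again $D=\hat D$.

Suppose from now on that $w=g-\hat g$ is not identically zero.

**Step 2: a chamber that contains whole trajectories.** For $h\ne0$, let $\operatorname{lex}(h)$ be the sign of its first nonzero coordinate. Let $\mathcal H'$ be a finite set of nonzero vectors, and let $\mathcal M$ be a compact set of positive definite diagonal matrices. Then there is a closed ball $\mathcal O$, not containing $0$, with
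$$\operatorname{sign}(h\cdot Mx)=\operatorname{lex}(h)\qquad(h\in\mathcal H',\ M\in\mathcal M,\ x\in\mathcal O). \tag{3}$$
Indeed, (3) holds at $x=(1,\epsilon,\dots,\epsilon^{d-1})$ for small $\epsilon>0$, and by compactness it holds nearby.

Take $\mathcal H$ from Lemma A.1 and add the input directions of $g$ and $\hat g$. By (3), the set
$$C=\{x:\operatorname{sign}(h\cdot x)=\operatorname{lex}(h)\text{ for all }h\in\mathcal H\}$$
is nonempty, so it is a chamber. Let $\lambda$ and $a\ne0$ describe the leading term of $w$ on $C$.

**Step 3: comparing trajectories in the chamber.** The difference $\Delta=X-\hat X$ is bounded by a constant on $[0,T]$, and it solves
$$\dot\Delta_t=-D\Delta_t+\big[\hat g(X_t)-\hat g(\hat X_t)\big]+w(X_t),\qquad\Delta_0=0 .$$
Fix a compact $K\subset C$, and consider paths with $X_t/r\in K$ for all $t\le T$. The estimates below are uniform over such paths. Put
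$$s=\int_0^Te^{-\lambda\cdot X_t}dt\ \ge e^{-O(r)},\qquad\pi(dt)=s^{-1}e^{-\lambda\cdot X_t}dt .$$
Lemma A.1 gives $w(X_t)=e^{-\lambda\cdot X_t}(a+o(1))$. Gronwall's inequality then gives $\sup_t|\Delta_t|=O(s)$. For large $r$, the segment from $X_t/r$ to $\hat X_t/r$ lies in a fixed compact subset of $C$. So the Jacobian of $\hat g$ is $o(1)$ between $X_t$ and $\hat X_t$, and the bracketed term is $o(s)$. Variation of constants yields
$$\Delta_T=s\left(\int_0^Te^{-D(T-t)}a\;\pi(dt)+o(1)\right). \tag{4}$$

**Step 4: the direction of the displacement in case (a).** Choose $\mathcal O$ by (3), with $\mathcal M=\{e^{-Dt}:0\le t\le T\}$ and $\mathcal H'=(\mathcal H\cup\{D\lambda\})\setminus\{0\}$. Start at $X_0=rx$ with $x\in\mathcal O$. Then $X_t=re^{-Dt}x+O(1)$, so (4) applies. We claim that $\pi$ converges weakly, uniformly in $x\in\mathcal O$, to a probability measure $\pi_\infty$ that does not depend on $x$.

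- If $D\lambda\ne0$, the derivative of $t\mapsto\lambda\cdot e^{-Dt}x$ is $-D\lambda\cdot e^{-Dt}x$. By (3), it has a fixed sign and is bounded away from $0$. Since $\lambda\cdot X_t=r\lambda\cdot e^{-Dt}x+O(1)$, the measure $\pi$ concentrates at a fixed endpoint of $[0,T]$.
- If $D\lambda=0$, then $\frac d{dt}\lambda\cdot X_t=\lambda\cdot g(X_t)$ tends uniformly to a constant $\gamma$. So $\pi_\infty(dt)\propto e^{-\gamma t}dt$.

Put $u=\int e^{Dt}a\,\pi_\infty(dt)$. This is a positive definite diagonal matrix applied to $a$, so $u\ne0$. Define
$$y_r(x)=e^{DT}\phi_T(rx)/r,\qquad\hat y_r(x)=e^{DT}\hat\phi_T(rx)/r .$$
Both equal $x+O(1/r)$ uniformly on $\mathbb R^d$. By (4), uniformly on $\mathcal O$,
$$y_r(x)-\hat y_r(x)=s_r(x)\,(u+o(1)),\qquad s_r(x)\ge e^{-O(r)}. \tag{5}$$
Since the two snapshots agree, every bounded continuous $\chi$ satisfies
$$\int\big[\chi(y_r(x))-\chi(\hat y_r(x))\big]\,p(rx)\,dx=0. \tag{6}$$

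**Step 5: the contradiction in case (a).** Some interior point $x_0$ of $\mathcal O$ is a point of differentiability of $V$ with $u\cdot\nabla V(x_0)\neq0$. Otherwise $u\cdot\nabla V=0$ almost everywhere in $\mathcal O$ by Rademacher's theorem, and the Lipschitz function $V$ would be constant on segments parallel to $u$. Exchanging $y_r$ and $\hat y_r$ replaces $u$ by $-u$, so we may assume $u\cdot\nabla V(x_0)>0$.

As $\rho\to0$, the minimizers $x$ of $V$ on $\mathbb B(x_0,\rho)$ satisfy $(x_0-x)/\rho\to\nabla V(x_0)/|\nabla V(x_0)|$. Fix $\rho$ so small that this ball lies in the interior of $\mathcal O$ and $(x_0-x)\cdot u>0$ at every minimizer. Let $V_*$ be the minimum value. By compactness, there is $\eta>0$ such that $\mathbb B'=\mathbb B(x_0,\rho+\eta)\subset\mathcal O$ and
$$(x_0-x)\cdot u\ge\eta\quad\text{on}\quad N=\{x\in\mathbb B':V(x)\le V_*+2\eta\}.$$

Let $k(x)=\rho^2-|x-x_0|^2$, and take $\chi=\max(k,0)$ in (6). For large $r$, the integrand vanishes outside $\mathbb B'$. On $N$, (5) gives
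$$k(y_r)-k(\hat y_r)=(2x_0-y_r-\hat y_r)\cdot(y_r-\hat y_r)\ge\eta\,s_r(x)>0,$$
so the integrand is nonnegative there.

The set $N$ contains a closed ball that lies in the interior of $\mathbb B(x_0,\rho)$ and on which $V\le V_*+\eta$. On that ball, $\chi=k$ at both $y_r$ and $\hat y_r$ for large $r$. Moreover $p(rx)=\exp(-(V(x)+o(1))r^q)$ uniformly on $\mathbb B'$. Since $s_r\ge e^{-O(r)}$ and $q>1$, the integral over $N$ is at least
$$\exp\big(-(V_*+\eta+o(1))r^q\big).$$
The integral over $\mathbb B'\setminus N$ has modulus at most $\exp(-(V_*+2\eta+o(1))r^q)$. So the left side of (6) is positive for large $r$, a contradiction.

**Step 6: the contradiction in case (b).** Apply (3) with $\mathcal H'=\mathcal H\cup\{a\}$, and with $\mathcal M$ consisting of the matrices $e^{-D(T-t)}$ and $\Sigma_te^{-D(T-t)}$ for $0\le t\le T$. Fix $\xi\in\mathcal O$. The path in Lemma A.2 is $z(t)=\Sigma_te^{-D(T-t)}\xi$, and it lies in $C$. Let $K\subset C$ be a compact neighborhood of this path.

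Outside an event of $\mathbb P_r$-probability at most $e^{-\kappa r^2}$, we have $X_t/r\in K$ for all $t$, so (4) holds. By (3), $a\cdot e^{-D(T-t)}\xi$ has a fixed sign and is bounded away from $0$. Hence, outside that event, $1-e^{-r\xi\cdot\Delta_T}$ has a fixed sign and modulus at least $e^{-O(r)}$. Its modulus is always at most $e^{O(r)}$. Its $\mathbb P_r$-expectation is therefore nonzero for large $r$. But that expectation is
$$1-\frac{\mathbb Ee^{r\xi\cdot\hat X_T}}{\mathbb Ee^{r\xi\cdot X_T}}=0 .\qquad\square$$

### A.3 Proof of Theorem 5.1

**Part 1.** Lemma A.4 applied to $\mu_0$ gives $\Sigma=\hat\Sigma\succ0$. Each $\mu_i$ is near-Gaussian with this matrix.

Let $\Psi_i(\xi)=\log\int e^{\xi\cdot x}d\mu_i$, and let $\mathbb E_{i,\xi}$ denote expectation under $\mu_i$ tilted by $e^{\xi\cdot x}$. By stationarity, the generator applied to any $f\in C_c^\infty$ has $\mu_i$-integral zero. All exponential moments are finite, so a cutoff argument extends this to $f=e^{\xi\cdot x}$. This gives
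$$D^\top\xi\cdot\nabla\Psi_i(\xi)=\tfrac12\xi^\top Q\xi+\xi\cdot c_i+\xi\cdot\mathbb E_{i,\xi}\,g. \tag{7}$$
At $\eta_s=e^{-D^\top s}\xi$, the left side equals $-\frac d{ds}\Psi_i(\eta_s)$. Integrate over $s\ge0$, replace $\xi$ by $r\xi$, and subtract the case $i=0$:
$$\frac{\Psi_i(r\xi)-\Psi_0(r\xi)}r=\xi\cdot D^{-1}c_i+\int_0^\infty\eta_s\cdot\big(\mathbb E_{i,r\eta_s}g-\mathbb E_{0,r\eta_s}g\big)\,ds .$$

Take $\xi$ with $b\cdot\Sigma\xi\ne0$ for every input direction $b$ of $g$ and $\hat g$. Each function $s\mapsto b\cdot\Sigma\eta_s$ is analytic and not identically zero. So, for almost every $s$, the point $\Sigma\eta_s$ lies in a chamber of the input directions. By Lemma A.2, both expectations then tend to the limit of $g$ on that chamber. By dominated convergence, the left side tends to $\xi\cdot D^{-1}c_i$. The same argument for the second model gives the limit $\xi\cdot\hat D^{-1}c_i$. Such $\xi$ are dense, so $D^{-1}c_i=\hat D^{-1}c_i$.

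**Part 2.** If $D=\hat D$, then $Q=D\Sigma+\Sigma D^\top=\hat Q$. Put $w=g-\hat g$. We must show that $w=0$.

*Sigmoidal networks.* Subtracting the two versions of (7) gives $\mathbb E_{0,r\xi}[\xi\cdot w]=0$ for all $\xi$ and all $r>0$. If $w\neq0$, take a chamber $C$ and its vector $a$ from Lemma A.1. Choose $\xi$ in the open set $\Sigma^{-1}C$ with $\xi\cdot a\ne0$. For small $\delta$ and large $r$, the function $\xi\cdot w$ has a fixed sign and modulus at least $e^{-O(r)}$ on $\{|x/r-\Sigma\xi|\le\delta\}$. The complement has tilted mass at most $e^{-\kappa r^2}$, and $w$ is bounded. So the expectation is nonzero for large $r$, a contradiction.

*Ridge networks.* Subtracting the stationary equations gives $\nabla\cdot(w\mu_0)=0$ weakly. For a bounded Lipschitz field, the unique solution of the continuity equation is the pushforward of its initial law by the flow (Ambrosio et al., 2008, Section 8.1). Hence the flow $\varphi_t$ of $w$ preserves $\mu_0$. We proceed in three steps.

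*(i) A smooth approximation of $\mu_0$.* Fix $\delta>0$ and let $X_0=G+R$ have law $\mu_0$. Choose $\tau>0$ so small that $|R_\tau|\le\delta$ in (2). Put $M=e^{-D\tau}$ and $Y=MX_0+G_\tau$. Then $|X_\tau-Y|\le\delta$, and $X_\tau$ has law $\mu_0$.

The covariance $S$ of $G_\tau$ satisfies $M\Sigma M^\top+S=\Sigma$. It is positive definite. Indeed, if $Q^{1/2}e^{-D^\top s}\xi$ vanishes on $[0,\tau]$, it vanishes for all $s$ by analyticity, and then $\xi^\top\Sigma\xi=0$. Writing $|z|_S^2=z^\top S^{-1}z$, the law $\nu$ of $Y$ has density
$$\varrho(y)\propto\mathbb E\exp\big(-\tfrac12|y-MG-MR|_S^2\big).$$
Since $R$ is bounded, for each $\epsilon\in(0,1)$ there is a constant $L_\epsilon$ with
$$(1-\epsilon)|z|_S^2-L_\epsilon\le|z-MR|_S^2\le(1+\epsilon)|z|_S^2+L_\epsilon .$$
So $\varrho$ lies between constant multiples of the centered Gaussian densities with covariances $M\Sigma M^\top+S/(1\pm\epsilon)$. As $\epsilon$ is arbitrary, $r^{-2}\log\varrho(ry)\to-\frac12y^\top\Sigma^{-1}y$ for each $y$.

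The function $\log\varrho(y)+\frac12|y|_S^2$ is the logarithm of a Laplace transform, so it is smooth and convex. When differentiable convex functions converge pointwise on $\mathbb R^d$ to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7). Applied to $r^{-2}\log\varrho(ry)+\frac12|y|_S^2$, this gives $\nabla\log\varrho(x)=-\Sigma^{-1}x+o(|x|)$ as $|x|\to\infty$. Hence, uniformly for bounded $h$,
$$\log\varrho(x+h)=\log\varrho(x)-h\cdot\Sigma^{-1}x+o(|x|). \tag{8}$$

*(ii) The field $w$ is asymptotically tangent to ellipsoids.* Let $L$ be the Lipschitz constant of $w$, and let $|t|\le1$. The coupling of $X_\tau$ with $Y$ and the invariance of $\mu_0$ under $\varphi_t$ give
$$\nu(\mathbb B(x,\delta))\le\mu_0(\mathbb B(x,2\delta))\le\mu_0(\mathbb B(\varphi_tx,2e^L\delta))\le\nu(\mathbb B(\varphi_tx,3e^L\delta)).$$
Put $e(x)=\Sigma^{-1}x/|\Sigma^{-1}x|$. The displacement $\varphi_tx-x$ is bounded, so (8) applies to both ends of this chain. It yields
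$$\limsup_{|x|\to\infty}\ (\varphi_tx-x)\cdot e(x)\le(1+3e^L)\delta .$$
The left side does not depend on $\delta$, so it is at most $0$. Moreover $\varphi_tx-x=tw(x)+O(t^2)$ uniformly in $x$. Letting $t\to0$ from both sides gives
$$w(x)\cdot e(x)\to0\qquad(|x|\to\infty). \tag{9}$$

*(iii) The field $\Sigma^{-1}w$ is a gradient, and so vanishes.* Merge parallel ridges and absorb constants, so that $w=\sum_kf_k(b_k\cdot x)$ with nonzero, pairwise nonparallel $b_k$. Let $u\neq0$ be orthogonal to $\Sigma b_k$. By (9), $u\cdot w(y+r\Sigma u)\to0$ for every $y$. Lemma A.3 with $z=\Sigma u$ shows that $u\cdot f_k$ is constant. Hence $f_k(s)=f_k(0)+h_k(s)\Sigma b_k$ for a bounded continuous scalar function $h_k$. Therefore $w=\Sigma\nabla\Phi$, where
$$\Phi(x)=\sum_k\Big(x\cdot\Sigma^{-1}f_k(0)+\int_0^{b_k\cdot x}h_k(s)\,ds\Big).$$
The function $\Phi$ is $C^1$ and Lipschitz, so it is $\mu_0$-integrable. Invariance of $\mu_0$ gives
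$$0=\int(\Phi\circ\varphi_1-\Phi)\,d\mu_0=\int w^\top\Sigma^{-1}w\,d\mu_0 .$$
Since $w$ is continuous and $\mu_0$ has full support, $w=0$.

**Part 3.** By part 2, it suffices to show $D=\hat D$ in each case.

- *Diagonal decay, known noise.* The Lyapunov equation gives $2D_{jj}\Sigma_{jj}=Q_{jj}=2\hat D_{jj}\Sigma_{jj}$, and $\Sigma_{jj}>0$.
- *Diagonal decay, unknown noise.* If the $j$th coordinate of $c_i$ is nonzero, then $D^{-1}c_i=\hat D^{-1}c_i$ gives $D_{jj}=\hat D_{jj}$.
- *General decay, unknown noise.* The matrices $D^{-1}$ and $\hat D^{-1}$ agree on a spanning set.
- *General decay, known noise.* The Lyapunov equations show that $J=(D-\hat D)\Sigma$ is skew-symmetric. By part 1, it annihilates each $\Sigma^{-1}D^{-1}c_i$, so its rank is at most $1$. A skew-symmetric matrix has even rank, so $J=0$.

**Part 4.** We use the classical diffusions with a prescribed invariant law (see Hwang et al., 1993). Let $U(x)=\frac12|x|^2+\sum_j\log\cosh x_j$. For a matrix $M$ with $M+M^\top\succ0$, consider the model
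$$g(x)=-M\tanh(x),\qquad D=M,\qquad Q=M+M^\top .$$
Its drift is $-M\nabla U$, and $D$ is stable. Suppose that $Mc_i=c_i$ for all $i$, and let $p_i\propto e^{-U(x)+c_i\cdot x}$. The probability flux is
$$(-M\nabla U+c_i)p_i-\tfrac12Q\nabla p_i=\tfrac12(M-M^\top)\nabla p_i ,$$
which is divergence free. So $p_i$ is stationary for every such $M$, including $M=I$. It remains to find a second admissible $M$ in each case.

- *Diagonal decay, unknown noise.* If all $c_i$ vanish in coordinate $j$, take $M=I+e_je_j^\top$.
- *General decay, unknown noise.* If some $u\ne0$ is orthogonal to all $c_i$, take $M=I+uu^\top$.
- *General decay, known noise.* If linearly independent $u,u'$ are orthogonal to all $c_i$, take $M=I+uu'^\top-u'u^\top$. This leaves $Q=2I$. $\square$

### A.4 Proofs of the Corollaries

**Corollary 4.2.** We use Lemma 1 of Sussmann (1992): if nonconstant affine functions $\ell_k$ satisfy $\ell_k\neq\pm\ell_l$ for $k\neq l$, then $1,\tanh\ell_1,\tanh\ell_2,\dots$ are linearly independent. Recall that $\sigma(z)-\frac12=\frac12\tanh(z/2)$ is odd.

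By Theorem 4.1, $g-\hat g$ is constant. Group the nonconstant units of both networks into classes on which $(b_k,\beta_k)=\epsilon_k(b,\beta_0)$, with signs $\epsilon_k$. Independence gives $\sum\epsilon_ka_k=\sum\hat\epsilon_k\hat a_k$ within each class. The class contributes $(\sum\epsilon_ka_k)b^\top$ to $AB$, and hence the same amount to $\hat A\hat B$. Constant units contribute nothing, so $AB=\hat A\hat B$.

If both networks are irreducible, each class contains at most one unit from each. Output weights are nonzero, so it contains exactly one from each, and the two agree up to a common sign. $\square$

**Corollary 4.3.** Flows of analytic fields depend analytically on initial points and parameters. So the density
$$p_\theta(y)=p(\phi^\theta_{-T}(y))\det\nabla\phi^\theta_{-T}(y)$$
of $\nu_\theta$ is real analytic in $(\theta,y)$. Fix a nonzero $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi\ge0$. The functions
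$$\mathcal E=\int\chi\,(p_\theta-p_{\hat\theta})^2dy,\qquad\mathcal G=\|AB-\hat A\hat B\|_F^2+\|D-\hat D\|_F^2$$
are real analytic in $(\theta,\hat\theta)$. If $\mathcal E=0$, the two densities agree on an open set, and hence everywhere. Theorem 4.1 and Corollary 4.2 then give $\mathcal G=0$.

We now use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). If $\mathcal E$ and $\mathcal G$ are analytic near a compact box, and $\mathcal G$ vanishes wherever $\mathcal E$ does in that box, then $|\mathcal G|^N\le L_1|\mathcal E|$ on the box for some $N,L_1>0$. We apply it on $\Theta\times\Theta$.

Finally, $\mathcal E=\int f\,d(\nu_\theta-\nu_{\hat\theta})$ with $f=\chi\,(p_\theta-p_{\hat\theta})$. These functions have a common Lipschitz constant $L_2$, so $\mathcal E\le L_2\mathcal W_2(\nu_\theta,\nu_{\hat\theta})$. The claim follows with $\kappa=1/(2N)$. $\square$

**Corollary 5.2.** The proof of Corollary 4.2 used only that $D=\hat D$ and that $g-\hat g$ is constant, so the first claim follows. For the second, merge parallel ridges in $g-\hat g=0$ and apply Lemma A.3 with $z=0$ and arbitrary $u$. Every merged ridge is constant. No single unit is constant, so each direction carries exactly one unit of each network, and the two differ by a constant. $\square$

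**Corollary 5.3.** Put $E=I-D$, $\hat E=I-\hat D$ and $Y=D^{-1}[c_1\cdots c_m]$. Let $\mathcal A$ be the range of $E$. For almost every choice of shifts, $EY$ has rank $m$ and the range of $\Sigma^{-1}Y$ is a complement of $\mathcal A^\perp$. These conditions do not involve the second model.

Part 1 of Theorem 5.1 gives $\hat EY=EY$. Since $\hat E$ has rank at most $m$, its range is $\mathcal A$. The skew-symmetric matrix $J=(D-\hat D)\Sigma=(\hat E-E)\Sigma$ therefore has range in $\mathcal A$, so it annihilates $\mathcal A^\perp$. It also annihilates $\Sigma^{-1}Y$. Hence $J=0$ and $D=\hat D$, and part 2 completes the proof. $\square$
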